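# Short Loops in Extended Persistent Homology: A Pairwise View

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended persistence diagram of a graph has one point for each independent loop. We ask how long the loops behind these points have to be. On a graph with $n$ nodes and $m$ edges, existing algorithms list them in $O(mn)$ time, and their output can have cubic size. We prove that total length $O(n^2)$ suffices for every filter function on the nodes, and we find such loops deterministically in $O(n^2)$ time. For the hop-distance filter used in link prediction, we achieve total length $O(m+n^{3/2})$, in time larger by one logarithmic factor. Both length bounds are tight. We also give tight bounds on the number of loops that must exceed a given length.

## 1. Introduction

Loops describe how richly the parts of a graph are connected. Yan et al. (2021) use this idea for link prediction. Given target nodes $u,v$, they filter the surrounding graph by the *pairwise filter* $f(x)=d(x,u)+d(x,v)$ and compute its extended persistence diagram. Each 1-dimensional point of the diagram records the highest and lowest filter values on a loop.

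Their algorithm constructs these loops one by one, in $O(mn)$ time overall. Dynamic trees find the points in $O(m\log n)$ time, but only by not writing the loops down. The loops are needed to locate a feature in the graph, and some models take them as input (Zhang et al., 2022). For listing them, $O(mn)$ is the best bound we know of.

This raises a question that appears not to have been studied: **does the diagram force its loops to be long?** Ordinary cycle bases can always be made short, since a cycle may use any shortcut. A loop that represents a persistence point is more constrained. It must reach two prescribed filter values and stay between them, so different loops have different shortcuts available.

We show that enough shortcuts always remain. We view a loop as an interaction between its own lowest and highest nodes, which are joined through several disjoint *channels*. All channels except the largest are small on average. The small channels then serve as shortcuts through the large channels of other pairs.

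We make three contributions:

- For any filter function, we compute the diagram and representative loops of total length $O(n^2)$ in $O(n^2)$ time. On dense graphs this is linear in the input, whereas the tree-updating algorithm can write $\Omega(n^3)$ edges.
- For the hop-distance filter, we obtain total length $O(m+n^{3/2})$ in $O((m+n^{3/2})\log n)$ time. This improves on $O(mn)$ for connected graphs of every density.
- We prove that pairwise filters attain both length bounds. We also show that, in the worst case, $\Theta(n\log(n/L))$ loops must be longer than $L$, for $\log_2 n\le L\le n/8$.

**Outline.** Section 2 reviews earlier work. Section 3 defines loop bases and channels. Section 4 gives the algorithms, and Section 5 describes the worst cases. Complete proofs are in the appendix.

## 2. Related Work

**Extended persistence and its representatives.** Extended persistence is due to Cohen-Steiner et al. (2009). On graphs, the diagram alone takes $O(m\log n)$ time with mergeable trees (Georgiadis et al., 2011). Zhang et al. (2022) implement the algorithm of Yan et al. (2021) with link-cut trees and list the loops with $O(mn)$ work. For general complexes, Dey, Hou and Morozov (2024; 2025) compute zigzag representatives, and Dey and Hou (2021) compute optimal ones on manifold-like complexes. The description of graph diagrams by cycles confined between two levels is known; see, e.g., Pegoraro et al. (2026). These works do not give a subcubic bound on the total length.

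**Short cycles in graphs.** Every graph has a cycle basis of length at most $3(n-1)(n-2)/2$ (Horton, 1987); Kavitha et al. (2009) survey the subject. Such bases ignore the filter function. Theorem 1 shows that Horton's order of magnitude survives when the basis must respect both filtrations.

Győri et al. (2018) bound the size of ordered graphs without certain short cycles by counting nested paths. We use their theorem, and their counting suggested our arguments about growing neighborhoods. Our offset graphs adapt a construction found in their paper and in Timmons (2012). Charging merges to logarithms of sizes is a standard device, used by Georgiadis et al. (2011). The clustering in Lemma 8 follows ideas from graph spanners (Baswana and Sen, 2007).

## 3. Loop Bases for Extended Persistent Homology

Graphs are simple, coefficients are taken mod 2, and running times are deterministic bounds on a word RAM. A *loop* is a simple cycle, and its *length* is its number of edges.

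### 3.1. Extended Persistent Homology

Let $f$ be a real function on the nodes of $G$. The *window* $G[i,j]$ is the subgraph induced by the nodes with $i\le f\le j$, and $Z(i,j)$ is its cycle space.

A cycle has been born by time $j$ of the ascending filtration exactly when it lies in $\{f\le j\}$. It has died by time $i$ of the descending filtration exactly when it lies in $\{f\ge i\}$. Hence $\dim Z(i,j)$ counts the loop points with birth at most $j$ and death at least $i$. We consider only this part of the diagram, and we keep its diagonal points.

A **loop basis** is a set of loops such that, for every window, the members lying in it form a basis of its cycle space. The *range* of a loop is $[\min f,\max f]$, taken over its nodes. The ranges $[i,j]$ in a loop basis give exactly the points $(j,i)$ of the diagram. Thus a loop basis is a system of representatives. Its *length* is the sum of the lengths of its members.

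### 3.2. The Tree-Updating Algorithm

The algorithm of Yan et al. (2021) maintains a spanning forest while scanning the edges in descending order. When an edge closes a loop, the algorithm reports the range of that loop and deletes its last edge in the ascending order. They prove that the reported ranges form the diagram. The loops are independent, since each contains a new edge, so they form a loop basis.

### 3.3. Channels Between Two Nodes

Breaking ties in $f$ only creates more windows. For general upper bounds we may therefore assume that the nodes are $1,\dots,n$ and $f(x)=x$.

For $a<b$, a **channel** of $(a,b)$ is a component of $G[a+1,b-1]$ adjacent to both $a$ and $b$. Its *size* is its number of nodes. The edge $ab$, if present, is a further channel of size zero.

From now on, a *pair* is an $e=(a,b)$ with at least two channels. Fix a largest one as its **main channel** $C(e)$, and call the others **side channels**. Let $D(e)$ be the set of nodes in the side channels, and put $s(e)=|D(e)|$.

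Appendix A.1 proves two facts. First, to build a loop basis it suffices to choose one $a$–$b$ path through each channel of each pair, and to join one of these paths to each of the others. Second,

$$\sum_e s(e)\le 12n^2. \tag{1}$$

So arbitrary paths are affordable in the side channels. It remains to cross the main channels cheaply.

## 4. Faster Algorithms for Loop Bases

### 4.1. An Algorithm for Arbitrary Filter Functions

A pair is *solved* once we have a path through its main channel. Its *bypass* is a path through a smallest side channel, and has length at most $s(e)+1$. Give each node the weight

$$w(x)=n+|\{e:x\in D(e)\}|.$$

By (1), the total weight $W$ is at most $13n^2$.

The algorithm works at increasing length scales $L$. At each scale, most pairs $(a,b)$ receive a *landmark* in the main channel near $a$. If the pair fails to be solved, its bypass still brings that landmark near $b$, which helps pairs with larger windows.

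> **Algorithm 1: A Short Loop Basis**
>
> **Input:** graph $G$, filter function $f$.
>
> Find all pairs, their channels, and a path through every side channel. Then, for $L=1,2,4,\dots$, up to the first power of two that is at least $n$, perform the following round.
>
> 1. Call an unsolved pair *active* if $s(e)<L$. Let $M$ be the number of active pairs, and skip the round if $M=0$.
> 2. For each active $e=(a,b)$, solve $e$ by a search if $|C(e)|\le L$. Otherwise grow a tree on $L$ nodes of $C(e)$, starting from a neighbor of $a$.
> 3. For $x=1,\dots,n$, consider the pairs without a landmark whose trees contain $x$. If there are at least $MLw(x)/(4W)$ of them, make $x$ their landmark $z(e)$.
> 4. Give each node $b$ an empty list $S_b$. For $a=n,\dots,1$, clear all marks and process the pairs $e=(a,b)$ that have landmarks, by increasing $b$:
>    - If $z(e)\in S_b$, solve $e$ through $z(e)$.
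>    - Otherwise scan $S_b$, skipping nodes of $D(e)$. On meeting a marked node, solve $e$ through it and stop the scan. Mark each unmarked node that is met and not skipped.
>    - If the scan ends without solving $e$, then $e$ *fails*. Append $z(e)$ to $S_b$.
>
> **Output:** for each pair, the unions of its bypass with the paths through its other channels.

Each list entry and each mark carries a walk, stored by pointers. The entry appended by $(a,b)$ carries the walk from $z(e)$ along the tree to $a$, and then along the bypass to $b$. A mark placed by $(a,b)$ on $z$ carries the bypass from $a$ to $b$, followed by the reverse of the walk of the entry $z$. To solve a pair *through $z$*, we join the walk from $a$ to $z$, given by the tree or the mark, to the walk of the list entry.

### 4.2. The Correctness of Algorithm 1

**Theorem 1.** *For every graph on $n$ nodes and every filter function on its nodes, Algorithm 1 outputs a loop basis of length $O(n^2)$ in $O(n^2)$ time.*

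The proof, given in Appendix A.2, has three steps.

- A pair solved in round $L$ receives a path of length at most $5L$ through its main channel.
- At most $M/4$ pairs miss a landmark, and the landmarks have total weight $O(n^2/L)$.
- Repeated failures at one node cause quadratically many scanning steps. The weight of the landmarks bounds the number of steps, so only $O(n\sqrt{n/L})$ pairs fail.

### 4.3. An Algorithm for the Hop-Distance Filter

With hop distances, the pairwise filter is integer-valued and changes by at most 2 along an edge. We use only these two properties, and we do not break ties. The *height* of a range $[i,j]$ is $j-i$. Let $H_*$ be the first power of two that is at least $\max(4,\sqrt n)$.

> **Algorithm 2: A Short Loop Basis for Hop Distances**
>
> 1. Run the tree-updating algorithm with link-cut trees. Write out only the loops of height greater than $H_*$.
> 2. Go through the filter values $i$ in decreasing order. Let $\Gamma_i$ consist of the edges of $G$ with lower value $i$, and the edges of the previous forest (initially empty) with upper value at most $i+H_*$. Run Kruskal's algorithm on $\Gamma_i$, by increasing upper value, to obtain the next forest $F_i$.
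> 3. For each $i$, assign height $j-i$ to a rejected edge of $\Gamma_i$ with upper value $j$. Group the rejected edges into the height classes $[0,4],(4,8],\dots,(H_*/2,H_*]$. For each class, use Lemma 8 to complete every edge to a loop with earlier edges of $\Gamma_i$.

**Theorem 2.** *Suppose that $f$ is integer-valued and changes by at most 2 along each edge. Then Algorithm 2 outputs a loop basis of length $O(m+n^{3/2})$ in $O((m+n^{3/2})\log n)$ time.*

The idea is that few loops have large height, while loops of small height lie in windows that overlap little. Appendix A.3 gives the proof.

## 5. Worst-Case Graphs

### 5.1. The Number of Long Loops

Let $N(n,L)$ be the least number such that every filtered graph on $n$ nodes has a loop basis with at most $N(n,L)$ loops longer than $L$.

**Theorem 3.**

*(a) For each fixed integer $h\ge2$, $N(n,2h)=\Theta(n^{1+1/h})$.*

*(b) Uniformly for integers $\log_2 n\le L\le n/8$, $N(n,L)=\Theta(n\log(n/L))$.*

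In particular, all but $O(n^{3/2})$ points of any diagram can be represented by triangles and quadrilaterals. Part (a) is a reduction to the theorem of Győri et al. (2018). Part (b) needs a separate argument.

### 5.2. Optimality of the Algorithms

**Theorem 4.**

*(a) There are weighted graphs with $O(n)$ edges and a pairwise filter for which every loop basis has length $\Omega(n^2)$.*

*(b) There are unweighted graphs with $n+O(\sqrt n)$ edges and a pairwise filter for which every loop basis has length $\Omega(n^{3/2})$.*

*(c) With ties between edges broken as in the worked example of Yan et al. (2021), the tree-updating algorithm can produce a basis of length $\Omega(n^3)$.*

Every loop basis also has length at least $3(m-n)$. Hence both bounds of Theorem 1 and the length bound of Theorem 2 are optimal in the worst case. The graph in (a) is the 1-hop vicinity of its targets. The graph in (b) needs a vicinity of radius $\Theta(\sqrt n)$.

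## 6. Conclusion

The worst-case total length of the loops behind an extended persistence diagram is $\Theta(n^2)$ in general and $\Theta(m+n^{3/2})$ for hop distances. Our algorithms attain these bounds in optimal and nearly optimal time, respectively. They need not find the shortest basis of each input, and we have not tested them experimentally. We leave open whether Horton's exact bound, $3(n-1)(n-2)/2$, also holds for loop bases.

# Appendix

The appendix covers (1) the structure of loop bases, (2) Algorithm 1, (3) Algorithm 2, and (4) the worst-case bounds.

## A.1 Loop Bases and Channels

Lemma 1 shows that loops can be chosen separately for each range, and Lemma 2 shows how to choose them. Lemma 3 bounds the side channels.

For filter values $i\le j$, let $i^+$ be the next value above $i$ and $j^-$ the next value below $j$. Empty windows have zero cycle space. Put

$$Q(i,j)=Z(i,j)\big/\big(Z(i^+,j)+Z(i,j^-)\big).$$

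**Lemma 1.** *A set of loops is a loop basis if and only if, for all $i\le j$, its members of range $[i,j]$ give a basis of $Q(i,j)$.*

*Proof.* In a loop basis, the denominator is spanned by the members whose range is strictly contained in $[i,j]$. This gives necessity.

Conversely, the condition implies by induction that the members in each window span its cycle space. Since $Z(i^+,j)\cap Z(i,j^-)=Z(i^+,j^-)$,

$$\dim Q(i,j)=\dim Z(i,j)-\dim Z(i^+,j)-\dim Z(i,j^-)+\dim Z(i^+,j^-).$$

Summing over subranges shows that exactly $\dim Z(i,j)$ members lie in $G[i,j]$. ∎

In the rest of A.1 and in A.2, we assume $f(x)=x$.

**Lemma 2.** *Suppose $(a,b)$ has $k$ channels, and let $P_1,\dots,P_k$ be $a$–$b$ paths, one through each. Then the loops $P_1\cup P_j$, $2\le j\le k$, give a basis of $Q(a,b)$.*

*Proof.* For $\xi\in Z(a,b)$ and each channel, record the parity of the number of edges of $\xi$ from $a$ into that channel. For the channel $ab$, record whether $ab\in\xi$.

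An even number of edges of $\xi$ leave each component of $G[a+1,b-1]$. So a component that is not a channel receives an even number of them from $a$. As $a$ has even degree in $\xi$, the recorded vector has even weight. It is zero if $\xi$ avoids $a$ or $b$.

Suppose conversely that the vector is zero. Pair up the edges of $\xi$ from $a$ into each component, and close them into cycles within that component. These cycles lie in $Z(a,b-1)$, and adding them to $\xi$ gives an element of $Z(a+1,b)$.

Thus $Q(a,b)$ embeds in the space of even-weight vectors. The loops $P_1\cup P_j$ map to a basis of that space. ∎

In particular, there are $\dim Z(1,n)\le m$ side channels in total, and at most $m$ pairs.

**Lemma 3.** *For every integer $t\ge1$,*

$$\sum_{e:\,|C(e)|\ge t}\ \ \sum_{\text{side channels }C\text{ of }e}\min(|C|,t)\ \le\ 8tn\ln(1+n/t).$$

*Consequently (1) holds.*

*Proof.* Let $\phi(x)=\min(x,t)$, and let $\Phi(a,b)$ be the sum of $\phi(|C|)$ over the components $C$ of $G[a,b]$. Define

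$$\Delta(a,b)=\Phi(a,b)-\Phi(a+1,b)-\Phi(a,b-1)+\Phi(a+1,b-1).$$

By telescoping, $\sum_{a<b}\Delta(a,b)=\Phi(1,n)-n\le0$.

If $(a,b)$ has no channel, then $\Delta(a,b)=0$. Otherwise let its channels have sizes $\gamma_1,\dots,\gamma_k$, with sum $\gamma$. Let $\alpha+\gamma$ be the size of the component of $a$ in $G[a,b-1]$, and $\beta+\gamma$ that of $b$ in $G[a+1,b]$. In $G[a,b]$ the two nodes share a component of size $\alpha+\beta+\gamma$. The components of $G[a+1,b-1]$ that are not channels cancel in $\Delta$. So $\Delta=g-R$, where

$$g=\sum_j\phi(\gamma_j)-\phi(\gamma)\ge0,$$

$$R=\phi(\alpha+\gamma)+\phi(\beta+\gamma)-\phi(\gamma)-\phi(\alpha+\beta+\gamma).$$

Hence $\sum g\le\sum R$. When the main channel has size at least $t$, the term $g$ equals the inner sum in the lemma. It remains to bound $\sum R$.

If $\gamma\ge t$, then $R=0$. Suppose $\gamma<t$ and $\alpha\le\beta$. Then $R\le\min(\alpha,t)$, while

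$$\ln\frac{t+\alpha+\beta+\gamma}{t+\alpha+\gamma}\ge\ln\Big(1+\frac{\alpha}{2t+\alpha}\Big)\ge\frac{\alpha}{2t+2\alpha}\ge\frac{\min(\alpha,t)}{4t}.$$

The left side is the increase of $\ln(t+\text{size of the component of }a)$ from $G[a,b-1]$ to $G[a,b]$. For fixed $a$, these increases are nonnegative and sum to at most $\ln(1+n/t)$. If $\beta<\alpha$, we charge $b$ symmetrically. Thus $\sum R\le 8tn\ln(1+n/t)$.

It follows that at most $8n\ln(1+n/t)$ side channels have size at least $t$. Summing over $t=1,\dots,n$ gives $\sum_e s(e)\le8n\ln\binom{2n}{n}\le12n^2$. ∎

## A.2 Correctness of Algorithm 1

**Lemma 4.** *All pairs, their channel sizes, the sets $D(e)$, and paths through all side channels can be found in $O(n^2)$ time. Afterwards, a search of a channel from a neighbor of $a$ costs $O(1)$ per visited node.*

*Proof.* For $a=n-1,\dots,1$ we build a forest $T_a$ on $\{a+1,\dots,n\}$. Its restriction to $\{a+1,\dots,b\}$ will be a spanning forest of $G[a+1,b]$ for every $b$. The forest $T_{n-1}$ is a single node.

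Given $T_a$, insert its nodes in increasing order and maintain the components. For each component, store its size and a neighbor of $a$ in it, if there is one. When $b$ is inserted, its lower neighbors in $T_a$ lie one in each component of $G[a+1,b-1]$ adjacent to $b$. Those components that contain a neighbor of $a$, together with the edge $ab$ if present, are the channels of $(a,b)$.

To obtain $T_{a-1}$, add to $T_a$ the edges from $a$ to higher nodes. For each $b$, every channel of $(a,b)$ now contributes one edge into $b$; keep only one of these edges. Then $b$ has exactly one edge to each adjacent component of $G[a,b-1]$, as required.

All unions follow edges of the known forest $T_a$. In this setting, $O(n)$ union and find operations take $O(n)$ time (Gabow and Tarjan, 1985). So each $a$ costs $O(n)$.

We store every $T_a$ with bucket-sorted adjacency lists. A search in $T_a$ restricted to nodes below $b$ then takes constant time per node. By (1), searching all side channels completely costs $O(n^2)$. ∎

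**Lemma 5.** *A pair solved in round $L$ obtains a path of length at most $5L$ through its main channel.*

*Proof.* This is clear for Step 2. In Step 4, tree paths from $a$ and bypasses have length at most $L$. So list entries carry walks of length at most $2L$, and marks carry walks of length at most $3L$.

Suppose $e=(a,b)$ is solved through $z$. The entry $z\in S_b$ came from a pair $(a',b)$ with $a'>a$. Thus $a<z<b$, and the walk from $z$ to $b$ lies in $G[a+1,b]$.

The entries of $S_b$ are distinct. So the walk from $a$ to $z$ comes either from the tree of $e$ or from a mark placed by a pair $(a,b')$ with $b'<b$. In both cases it lies in $G[a,b-1]$.

The component of $z$ in $G[a+1,b-1]$ is therefore a channel. Since $z\notin D(e)$, it is the main channel. Keep the part of the joined walk between its last visit to $a$ and its first visit to $b$, and erase cycles. ∎

**Lemma 6.** *Round $L$ takes $O(n+LM+W/L)$ time. It leaves at most $M/4+n+\sqrt{8nW/L}$ active pairs unsolved.*

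*Proof.* Suppose $U$ pairs have a tree but no landmark after Step 3. Each node $x$ lies in fewer than $MLw(x)/(4W)$ of their trees. Summing over $x$ gives $LU\le ML/4$, so $U\le M/4$.

Each landmark $x$ is assigned to at least $MLw(x)/(4W)$ of the $M$ pairs. Hence the landmarks have total weight at most $4W/L$.

A landmark $z$ is marked at most once for each $a$. It is skipped at most once for each $e$ with $z\in D(e)$. So it is marked or skipped at most $w(z)$ times, and the round has at most $4W/L$ such steps.

Suppose $d_b$ pairs with upper node $b$ fail. They scan complete lists of sizes $0,1,\dots,d_b-1$, marking or skipping every entry. Therefore

$$\sum_b\binom{d_b}{2}\le\frac{4W}{L}.$$

By Cauchy–Schwarz, $\sum_b d_b\le n+\sqrt{8nW/L}$.

Growing trees, listing the trees through each node, choosing landmarks, ordering the pairs and writing paths cost $O(n+LM)$. Membership in $D(e)$ is tested after flagging its fewer than $L$ nodes. Marks and membership in the lists are kept in time-stamped tables, allocated once in $O(n^2)$ time. The scans then cost $O(M+W/L)$. ∎

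*Proof of Theorem 1.* In the last round, every remaining pair is active and is solved in Step 2. By Lemmas 1, 2 and 5, the output is a loop basis.

Let $M_L$ be the number of active pairs in round $L$, and $A_L$ the number that are active for the first time. A pair first becomes active at some $L\le2s(e)+1$. So $\sum_L LA_L=O(n^2)$ by (1). We have $M_1=A_1$, and Lemma 6 gives

$$M_{2L}\le M_L/4+O\big(n^{3/2}/\sqrt L\big)+A_{2L}.$$

Multiply by $2L$ and sum over the rounds. The quantity $T=\sum_L LM_L$ satisfies $T\le T/2+O(n^2)$, so $T=O(n^2)$.

By Lemmas 4 and 6, the running time is $O(n^2)$. The main paths have total length at most $5T$. A bypass has length at most one more than the size of any side channel of its pair. Hence the remaining parts of the output have total length $O(m+\sum_e s(e))=O(n^2)$. ∎

## A.3 Correctness of Algorithm 2

In this section $f$ satisfies the hypothesis of Theorem 2.

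**Lemma 7.** *In a loop basis, $\sum\max(j-i-2,0)\le2n$, where the sum is over the ranges $[i,j]$ of its members.*

*Proof.* Let $n_c$ be the number of nodes of value $c$, and fix an integer $c$. For a cycle $\xi$, let $\xi'$ consist of its edges inside $\{f\le c+1\}$. The other edges of $\xi$ lie in $\{f\ge c\}$. The boundary of $\xi'$ is supported on nodes of values $c$ and $c+1$.

If this boundary vanishes, then $\xi\in Z(-\infty,c+1)+Z(c,\infty)$. So this sum has codimension at most $n_c+n_{c+1}$. Its codimension is also the number of basis loops with $i<c<j-1$. Summing over $c$ proves the lemma. ∎

**Lemma 8.** *Let Kruskal's algorithm scan the edges of a graph on $\nu\le n$ nodes in some order. Given its forest and any $c\ge1$ rejected edges, we can complete each of these edges to a loop using only earlier edges. The total length is $O(c+\nu c^{1/3})$, and the time is $O((c+\nu c^{1/3})\log n)$.*

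*Proof.* We use the following *packing* procedure twice. Scan a sequence of $r$-element subsets of a $U$-element set. Call a subset a *leader* if it is disjoint from all earlier leaders. There are at most $U/r$ leaders. In linear time, we assign to each subset a leader that meets it and comes no later.

Work in rounds $L=1,2,4,\dots$ on the edges not yet completed.

*First packing.* For each such edge $xy$, search the forest of earlier accepted edges, in which $x$ and $y$ are connected. If their component has at most $L$ nodes, complete the edge by the tree path. Otherwise grow two subtrees on $L$ nodes, rooted at $x$ and at $y$. Pack all these subtrees in the order of their edges, obtaining $q\le\nu/L$ leaders.

Represent $xy$ by a *link* between the leaders of its two subtrees. The link expands to a walk of length at most $4L$ between the roots of these leaders. This walk uses $xy$ once, and otherwise uses only earlier forest edges. Hence, if the ends of a link are joined by $O(1)$ earlier links, expanding them and erasing cycles completes $xy$ to a loop of length $O(L)$.

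This handles links with equal ends and links parallel to earlier ones. The remaining links form a simple graph on the $q$ leaders.

*Second packing.* Put $r=\lceil\sqrt q\,\rceil$. Call a link of this simple graph *early* if it is among the first $r$ links at one of its ends. For every node of degree at least $r$, take the set of its first $r$ neighbors. Pack these sets in the order in which their last links appear. Call the owners of the leading sets *centers*. There are at most $\sqrt q$ centers. Once its $r$-th link has appeared, a node is within two links of its assigned center.

Group the links that are not early by the unordered pair of centers of their ends. In each group, every link except the first has its ends joined by at most nine earlier links. We complete the corresponding edges. At most $qr+q=O((\nu/L)^{3/2})$ edges remain, and none remain once $L\ge\nu$.

*Cost.* Suppose $c_L$ edges enter round $L$. The round writes $O(Lc_L)$ edges and takes $O(Lc_L\log n)$ time, once the adjacency lists of the forest have been sorted. Splitting the sum at $L=\nu/c^{2/3}$ gives

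$$\sum_L Lc_L\le c+\sum_{L\ge2}L\cdot\min\big(c,\,O((\nu/L)^{3/2})\big)=O(c+\nu c^{1/3}).\qquad∎$$

*Proof of Theorem 2.* We first check that the output is a loop basis. For $j\le i+H_*$, let $\Gamma_i(j)$ and $F_i(j)$ consist of the edges of upper value at most $j$. By downward induction on $i$, the graph $F_i(j)$ is a spanning forest of $G[i,j]$.

Modulo $Z(i^+,j)$, every edge of $G[i^+,j]$ can be replaced by a path in $F_{i^+}(j)$. This forest contains no cycle. Hence

$$Z(i,j)=Z(i^+,j)\oplus Z(\Gamma_i(j)),\qquad Q(i,j)\cong Z(\Gamma_i(j))\big/Z(\Gamma_i(j^-)).$$

Each rejected edge of upper value $j$ is the last edge of its loop. So these loops give a basis of the last quotient. Step 1 supplies bases of the spaces $Q(i,j)$ with $j-i>H_*$, and Lemma 1 applies.

By Lemma 7, Step 1 writes $O(\sqrt n)$ loops. Each takes $O(n)$ time by a search in the current forest. Its link-cut operations take $O(m\log n)$ time (Zhang et al., 2022). The graphs $\Gamma_i$ have total size $O(m+nH_*)$, so Step 2 is also within the claimed bound.

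For Step 3, fix the height class with upper limit $H$. Let $c_i$ be its number of rejected edges in $\Gamma_i$, and put $c=\sum_i c_i$. We apply Lemma 8 within $G[i,i+H]$, which has $\nu_i$ nodes, say. Since $\nu_i\le n$ and $\sum_i\nu_i\le(H+1)n$, Hölder's inequality gives

$$\sum_i\nu_ic_i^{1/3}\le\Big(\sum_i\nu_i^{3/2}\Big)^{2/3}c^{1/3}\le n(H+1)^{2/3}c^{1/3}.$$

For $H=4$, this is $O(nm^{1/3})=O(m+n^{3/2})$. For $H\ge8$, Lemma 7 gives $c\le8n/H$, so the bound is $O(n^{4/3}H^{1/3})$. These terms sum to $O(n^{3/2})$ over the powers of two up to $H_*$. Finally, the numbers $c$ sum to at most $m$ over all classes. Lemma 8 now gives both the length and the time. ∎

## A.4 Proofs of the Worst-Case Bounds

### A.4.1 Upper Bounds in Theorem 3

Break ties in $f$. In Lemma 2, take each $P_j$ shortest in its channel, and let $P_1$ be the shortest of them. Fix an integer $t$ with $1\le t\le L/2$.

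If $P_1\cup P_j$ is longer than $L$, then channel $j$ has size at least $t$. By Lemma 3, at most $8n\ln(1+n/t)$ such loops have $j$ a side channel. At most that many have $j$ the main channel and $s(e)\ge t$.

Every remaining long loop belongs to its own pair, which we call *thin*. A thin pair has $s(e)<t$ and a bypass of length at most $t$. Every path through its main channel is longer than $L-t$.

**Part (a).** Take $L=2h$ and $t=1$. A thin pair is then an edge that lies on no cycle of length at most $2h$ in its window.

Theorem 2 of Győri et al. (2018) implies the following. If an ordered graph has no cycle of length at most $2h$ that contains the edge between the cycle's lowest and highest nodes, then it has $O_h(n^{1+1/h})$ edges. (Their theorem forbids only a subfamily of these cycles, the bordered ones.) Apply this to the graph of thin pairs.

**Part (b).** We may assume that $n$ is large, so that $L\ge20$. Put

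$$\lambda=\log_2(n/L),\qquad h=\lceil\lambda/20\rceil,\qquad t=\lfloor L/(10h)\rfloor.$$

Since $3\le\lambda\le L$, we have $t\ge1$ and $n/t\le20h\,2^{20h}$. Thus $(n/t)^{1/h}=O(1)$ and $\ln(1+n/t)=O(\lambda)$.

For a thin pair $e=(a,b)$ and $0\le i\le h$, let $A_i$ be the ball of radius $(i+2)t$ about $a$ in $G[a,b-1]$. Let $B_i$ be the ball of the same radius about $b$ in $G[a+1,b]$. Each ball contains at least $2t$ nodes of the main path.

Let $1\le i\le h$. A node of $A_i\cap B_{i-1}$ lies in a channel. This is a side channel, because $(2h+3)t\le L-t$. Hence $|A_i\cap B_{i-1}|<t\le|B_{i-1}|/2$.

When the window grows to $G[a,b]$, the bypass brings all of $B_{i-1}$ within distance $(i+2)t$ of $a$. So $A_i$ grows by a factor of at least $1+|B_{i-1}|/(2|A_i|)$. Symmetrically, $B_i$ grows by a factor of at least $1+|A_{i-1}|/(2|B_i|)$.

The product of these $2h$ fractions is

$$4^{-h}\frac{|A_0||B_0|}{|A_h||B_h|}\ge4^{-h}(t/n)^2.$$

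Their geometric mean is therefore at least an absolute constant $\kappa>0$. By convexity of $\ln(1+e^x)$, the logarithms of the $2h$ ball sizes increase by at least $2h\ln(1+\kappa)$ in total.

There are $2nh$ choices of a center, a direction in which the window grows, and a radius. For each choice the ball only grows. It has at least $t$ nodes at its first thin pair, and never more than $n$. The number of thin pairs is thus at most $n\ln(n/t)/\ln(1+\kappa)=O(n\lambda)$. ∎

### A.4.2 Lower Bounds in Theorem 3

A *spider* is a union of paths, called legs, that share only one end, called the hub. Order the nodes as

$$x_1<\dots<x_p<\text{(nodes of a spider)}<y_1<\dots<y_{p+K}.$$

Join each $x_i$ and each $y_i$ to the tip of a leg. For a set of *offsets* $\Sigma\subseteq\{1,\dots,K\}$, add the edges $x_iy_{i+\sigma}$ for all $i\le p$ and $\sigma\in\Sigma$. Pad with isolated nodes if necessary.

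Consider the window whose extreme nodes are the ends of one offset edge. That edge lies on a cycle of the window, through the spider. So every loop basis has a member that contains the edge and has exactly this range. This gives $p|\Sigma|$ distinct loops. All other offset edges in the window have strictly smaller offsets.

**Part (a).** Take $K=p$, and give every $x_i$ and $y_i$ its own leg of length $h$. We can take $p=\Theta_h(n)$. By Bose and Chowla (1962), there is a set $\Sigma$ of size $\Omega(p^{1/h})$ in which distinct multisets of $h$ elements have distinct sums. The same then holds for multisets of any fixed smaller size.

A cycle that enters the spider is longer than $2h$. Any other cycle of length $2h'\le2h$ equates two sums of $h'$ offsets. In our loops the largest offset occurs exactly once, so this is impossible. All $\Omega(n^{1+1/h})$ loops are therefore longer than $2h$.

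**Part (b).** Let $K=2^d$ be the largest power of two with $KL\le n/4$, and let $p=\lfloor n/8\rfloor$. Use $K$ legs of length $L$, and join $x_i$ and $y_i$ to leg $i\bmod K$. Take the offsets $\sigma_r=K-K/2^r$ for $1\le r\le d$.

Label $x_i$ and $y_i$ by $i$, and label each leg node other than the hub by the number of its leg. The offsets smaller than $\sigma_r$ are divisible by $K/2^{r-1}$, while $\sigma_r$ is not. So in the window of an edge of offset $\sigma_r$, that edge changes the label modulo $K/2^{r-1}$, and no other edge avoiding the hub does.

Every loop through this edge in its window must therefore visit the hub and traverse two legs. This gives $pd=\Omega(n\log(n/L))$ loops longer than $L$. ∎

### A.4.3 Proof of Theorem 4

**Part (a).** Take $L=\lfloor n/8\rfloor$ and $K=2$ in the last construction. It has $O(n)$ edges and forces $\Omega(n)$ loops of length $\Omega(n)$.

Number its nodes $1,\dots,n$ in order, and give its edges weight 2. Add targets $u,v$, joined by an edge of weight 1. Join both targets to every old node $x$ by edges of weight $1+x/n$. The pairwise filter is $2+2x/n$ at $x$, and 1 at the targets. So every old window is still a window, and the bound persists.

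**Part (b).** We build a graph whose nodes have integer levels, changing by one along each edge. Fix $t\ge1$.

- Take a path $P$ that climbs from level $2t$ to level $3t$ and returns, $t$ times. Its length is $2t^2$.
- For $1\le i\le t$, add a new path $R_i$. It starts at the first end of $P$, descends to level $i$, climbs to level $3t+i$, and descends to the other end of $P$.
- Add a node $u$ at level 0. Join every other node that has no lower neighbor to $u$ by its own descending path.

Finally, attach a leaf $v$ to $u$. There are $n=\Theta(t^2)$ nodes and $n+O(t)$ edges. Levels equal distances from $u$. So the pairwise filter is 1 at $v$, and is twice the level plus one elsewhere.

Consider the window of levels $i,\dots,3t+i$. It omits $u$, the bottom of $R_{i'}$ for $i'<i$, and the top of $R_{i'}$ for $i'>i$. Its only loop is $P\cup R_i$. Every loop basis contains these $t$ loops, whose total length is at least $2t^3=\Omega(n^{3/2})$.

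**Part (c).** In the worked example of Yan et al. (2021), the ascending order sorts edges by increasing upper end, and then by increasing lower end. The descending order sorts them by decreasing lower end, and then by decreasing upper end. By the exchange rule, the scanned edges in the current forest always form the minimum spanning forest of all scanned edges, with respect to the ascending order.

Take $n=5t+1$ nodes, ordered as

$$z_t<y_t<x_t<\dots<z_1<y_1<x_1<p_0<\dots<p_t<b_1<\dots<b_t.$$

Include the path $p_0\cdots p_t$. For each $r$, add the following edges:

- from $x_r$ to $p_0$ and to every $b_j$ with $j$ odd;
- from $y_r$ to $p_t$ and to every $b_j$ with $j$ even;
- from $z_r$ to $p_0$ and to every $b_j$.

The edges that avoid all $b_j$ form a tree and come first in the ascending order, so they are never deleted. Just before the edges of $z_r$ are scanned, each $b_j$ is a leaf of the minimum spanning forest. It is attached to its lowest scanned neighbor, which is $x_r$ or $y_r$ according to the parity of $j$.

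The edges $z_rb_t,z_rb_{t-1},\dots$ are scanned next. When $z_rb_j$ arrives, with $j<t$, the node $z_r$ reaches the path through $b_{j+1}$. Since $j$ and $j+1$ have opposite parity, the new loop contains all of $p_0\cdots p_t$. The algorithm thus produces $t(t-1)$ loops longer than $t$, of total length $\Omega(n^3)$. ∎
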